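\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Asymptotic Capacity of a Well-Mixed Synaptic Channel with Clearance, Rebinding and Saturating Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading-order Shannon capacity of a well-mixed synaptic cleft with first-order clearance and $M$ two-state receptors. The transmitter releases at most $P$ molecules per unit time on average, at times of its choice and without feedback. The receiver observes the number of bound receptors continuously. Molecular noise, rebinding, saturation and inter-symbol interference are all retained. For fixed rate constants, as $P$ and $M$ tend to infinity in any manner, the capacity is asymptotic to $\kappa(\gamma^2J)^{1/3}$ nats per unit time. Here $\gamma$ is the clearance rate of free molecules, $J$ is the steady binding flux, and $\kappa$ is a universal constant, the capacity of a Gaussian channel with nondecreasing inputs. We prove that $0.61<\kappa<1.08$. In this model, no molecule budget makes the capacity grow faster than $M^{1/3}$, and neither the long-time decay rate nor the full impulse response determines it.
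\end{abstract}

\begin{IEEEkeywords}
Synaptic channel, molecular communications, channel capacity, neurotransmitter clearance, receptor saturation
\end{IEEEkeywords}

\section{Introduction}

In molecular communications (MC), a transmitter can add molecules to the channel but cannot take them back. It has to wait for the environment to remove them, and in the meantime they cause inter-symbol interference (ISI). For this reason the speed of an MC channel is commonly judged by its channel impulse response (CIR), and especially by the rate $\lambda_{\rm decay}$ at which the tail of the CIR vanishes.

In a synapse, molecules are removed by enzymes, by the pre-synaptic cell and by glia, while reversible binding to receptors delays their removal. Lotter \emph{et al.} \cite{lotter} bounded $\lambda_{\rm decay}$ for this channel without enzymes. Oncu \emph{et al.} \cite{oncu} included enzymes and obtained a closed-form approximation, valid when diffusion is much faster than the reactions. They proposed $\lambda_{\rm decay}^{-1}$ as the time scale for signaling, and asked how the individual processes contribute to cleaning the cleft. The underlying communication question is how many bits per second the cleaning permits.

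Known capacity results omit part of this mechanism. Memoryless receptor models give a capacity per channel use that is logarithmic in the number of receptors \cite{einolghozati,goldfein}, without determining how often the channel can be used. Thomas and Eckford \cite{thomas} obtained a capacity per unit time that is linear in the number of receptors when the concentration can be switched arbitrarily fast. They left physical restrictions on the concentration to future work. Bounds for Poisson channels with ISI or spectral constraints \cite{aminian,shamai} do not include saturation or the return of detected molecules to the channel. The master equation model of \cite{cme} includes both effects and gives the statistics of a single release. It is also known that the dominant decay rate does not fix the memory length at a given tolerance \cite{zheng}.

In this work, we study the stochastic well-mixed cleft, which is the fast-diffusion model underlying the approximation in \cite{oncu}, with finitely or infinitely many two-state receptors. The receiver observes the receptor occupancy continuously, and there is no feedback. Our contributions are the following.
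\begin{itemize}
\item We find the exact leading term of the capacity for fixed rate constants when the molecule budget and the number of receptors are both large. The result is uniform in their ratio, so it covers both the linear channel and arbitrarily deep saturation.
\item We identify the prefactor as the capacity $\kappa$ of a parameter-free Gaussian channel, and we bound it within a factor of $1.8$. We do not obtain a closed form for $\kappa$.
\item We read off the contribution of each synaptic process. In particular, the rate that governs the leading term is the clearance rate of free molecules, and not $\lambda_{\rm decay}$.
\end{itemize}

The exponent $1/3$ is familiar from estimation and coding under monotonicity constraints \cite{birge,shamir}. The observation that unbinding times carry no information about concentration appears in \cite{endres}. The main difficulty here is a converse with the sharp constant, since the input may be arbitrarily bursty and the output acts back on the concentration. We handle this with an inequality showing that receptors cannot be exploited as a temporary sink, and with a Gaussian approximation in a clock that counts bindings.

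\section{System Model}

Let $X_t$ and $B_t$ be the numbers of free and bound molecules, with $X_0=B_0=0$. The model has five components.

\emph{(I) Release:} The input is a schedule $U$, a nondecreasing, right-continuous, integer-valued function with $U(0)=0$. It counts the free molecules added up to time $t$. A schedule of duration $T$ is admissible if $U(T)\le PT$, where $0<P<\infty$. There is no peak constraint.

\emph{(II) Clearance:} Free molecules are removed at total rate $\gamma X_t$.

\emph{(III) Binding:} There are $M\in\{1,2,\dots,\infty\}$ receptors. Bindings occur at rate
\[
\Lambda_t=r(B_t)X_t,\qquad r(b)=a(1-b/M).
\]
For $M=\infty$ we have $r=a$, which is the non-saturating channel.

\emph{(IV) Unbinding:} Bound molecules become free again at total rate $k_BB_t$.

\emph{(V) Reception:} The decoder observes $(B_t)_{0\le t\le T}$.

Given $U$, the pair $(X,B)$ is the Markov jump process with these rates. We write $N^+$, $N^-$ and $N^c$ for the numbers of bindings, unbindings and clearances, so that $B=N^+-N^-$ and $X=U-N^c-B$. The capacity $C(P,M)$ is the supremum of the rates $R$ for which there are codes with at least $e^{RT}$ admissible schedules and average error probability tending to zero as $T\to\infty$. Logarithms are natural.

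For the cylinder of length $L$ and radius $R_S$ in \cite{oncu}, multiplying each surface rate by the corresponding surface-to-volume ratio gives
\begin{equation}\label{eq:lump}
\gamma=k_D+\frac{k_R}{L}+\frac{2k_G}{R_S},\qquad a=\frac{k_F}{L}.
\end{equation}
Here $k_D$, $k_R$, $k_G$ and $k_F$ are the degradation, re-uptake, glial uptake and forward binding rates. For $M=\infty$, the CIR is the probability that a single molecule is bound at time $t$ after its release. Its Laplace transform is
\begin{equation}\label{eq:cir}
\frac{a}{z^2+(\gamma+a+k_B)z+\gamma k_B}.
\end{equation}
Thus $\lambda_{\rm decay}$ is the smaller root of $\lambda^2-(\gamma+a+k_B)\lambda+\gamma k_B$. The estimate $\lambda_{\rm est}$ of \cite{oncu} is exactly one Newton step for this quadratic, started at $k_D+2k_G/R_S$.

Two quantities enter the result. The first is the binding flux $J$ at the mass-action steady state with release rate $P$:
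\begin{equation}\label{eq:J}
\frac1J=\frac{\gamma}{aP}+\frac1{k_BM}.
\end{equation}
For the second, let $\mathcal F(\sigma,v)$ be the set of nondecreasing functions $f:[0,\sigma]\to[0,v]$, and let $W$ be a standard Brownian motion. Let $c(\sigma,v)$ be the supremum of $I(f;Y)$ over priors on $\mathcal F(\sigma,v)$ for the channel
\begin{equation}\label{eq:gauss}
Y(s)=\int_0^s f+W(s),\qquad 0\le s\le\sigma.
\end{equation}
We define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{S>0}\frac{c(S,S)}{S}.
\end{equation}

\begin{theorem}\label{thm}
Fix $a,k_B,\gamma>0$ in the model (I)--(V). For every $\varepsilon>0$ there is $J_0$ such that
\begin{equation}\label{eq:main}
\left|\frac{C(P,M)}{(\gamma^2J)^{1/3}}-\kappa\right|\le\varepsilon
\end{equation}
for all $P<\infty$ and $M\le\infty$ with $J\ge J_0$. Moreover,
\begin{equation}\label{eq:kbounds}
0.61<\kappa\le\tfrac32e^{-1/3}<1.08.
\end{equation}
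\end{theorem}

Section~\ref{sec:cap} proves \eqref{eq:main}. Section~\ref{sec:kappa} proves \eqref{eq:kbounds}, and hence that $\kappa$ is finite, without using \eqref{eq:main}.

\section{Analytical Derivation of the Capacity}\label{sec:cap}

Throughout this section,
\begin{equation}\label{eq:m}
m=(J/\gamma)^{2/3},\qquad\text{so that}\qquad J/m=\gamma\sqrt m=(\gamma^2J)^{1/3}.
\end{equation}
This choice balances two times. Observing $m$ bindings takes time $m/J$ and resolves a relative change of $m^{-1/2}$ in concentration. Clearing such a change takes time $1/(\gamma\sqrt m)$.

The letter $K$ denotes constants that depend only on $a,k_B,\gamma$ and may change from line to line. The symbol $o(1)$ refers to $J\to\infty$. The symbol $o_T(T)$ refers to $T\to\infty$ with $P$ and $M$ fixed, uniformly over admissible schedules.

\subsection{The limiting Gaussian channel}

By Brownian scaling, $c(\sigma,v)$ depends only on $\sigma v^2$. Concatenating two independent inputs, the second raised by the constant $S$, gives $c(S+S',S+S')\ge c(S,S)+c(S',S')$. Fekete's lemma and the arithmetic--geometric mean inequality therefore give
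\begin{equation}\label{eq:fekete}
\lim_{S\to\infty}\frac{c(S,S)}S=\kappa,\qquad
c(\sigma,v)\le\kappa(\sigma v^2)^{1/3}\le\frac\kappa3(\sigma+2v).
\end{equation}
Write $\mu_f$ for the output law of \eqref{eq:gauss} with input $f$. For a prior $q$, write $\mu_q$ for the output law and $I_q$ for the mutual information. Relative entropy is denoted by $\KL$.

\begin{lemma}\label{lem:net}
Every $L^2$-dense subset of $\mathcal F(\sigma,v)$ carries a finitely supported prior $q$ with $I_q\ge c(\sigma,v)-1$ and $\KL(\mu_f\|\mu_q)\le c(\sigma,v)+1$ for all $f\in\mathcal F(\sigma,v)$.
\end{lemma}

\begin{IEEEproof}
For finitely supported $q$, the Cameron--Martin formula gives
\[
\KL(\mu_f\|\mu_q)=-\E\log\sum_gq(g)\exp\Big(\int g\,dW-\tfrac12\|g-f\|_2^2\Big).
\]
This is Lipschitz in $f\in\mathcal F(\sigma,v)$ with constant $v\sqrt\sigma$. The class is compact in $L^2$ by Helly's theorem, so the dense subset contains a finite $1/(v\sqrt\sigma)$-net. Let $q$ maximize the mutual information on this net. The optimality conditions give $\KL(\mu_g\|\mu_q)\le I_q$ at every net point. Hence
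$c(\sigma,v)\le\sup_f\KL(\mu_f\|\mu_q)\le I_q+1\le c(\sigma,v)+1$.
\end{IEEEproof}

\begin{lemma}\label{lem:pred}
For each integer $S\ge2$ there are functionals $\Pi_s(y)\in[0,S]$, $s\ge0$, of right-continuous paths $y$ with left limits, such that
\begin{equation}\label{eq:lip}
|\Pi_s(y)-\Pi_s(y')|\le2S^2\sup_{[0,s]}|y-y'|.
\end{equation}
Furthermore, for $\sigma,v\le S$, every $f\in\mathcal F(\sigma,v)$ and $Y$ as in \eqref{eq:gauss},
\begin{equation}\label{eq:pred}
\frac12\E\int_0^\sigma\big(f(s)-\Pi_s(Y)\big)^2ds\le\frac\kappa3(\sigma+2v)+\kappa+1+2\log S.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For integers $1\le i,j\le S$, take a prior from Lemma~\ref{lem:net} on the continuous members of $\mathcal F(i,j)$. Extend these functions to $[0,\infty)$ by their final values, and let $q$ be the average of the $S^2$ priors. Define
\[
\Pi_s(y)=\frac{\sum_gq(g)g(s)e^{\mathcal L_g}}{\sum_gq(g)e^{\mathcal L_g}},\qquad
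\mathcal L_g=g(s)y(s)-\int_0^sy\,dg-\frac12\int_0^sg^2.
\]
Replacing $y$ by $y'$ changes each $\mathcal L_g$ by at most $2S\sup_{[0,s]}|y-y'|$. Along the segment from $y$ to $y'$, the derivative of $\Pi_s$ is the posterior covariance of $g(s)$ with this change. This proves \eqref{eq:lip}.

Since $\Pi_s$ is the causal posterior mean, $\mu_q$ has density $\exp(\int\Pi\,dY-\frac12\int\Pi^2)$ with respect to Wiener measure \cite{kailath}. The left side of \eqref{eq:pred} is therefore $\KL(\mu_f\|\mu_q)$ on $[0,\sigma]$. Take $i=\max(1,\lceil\sigma\rceil)$ and $j=\max(1,\lceil v\rceil)$, and extend $f$ to $[0,i]$ by $v$. The divergence is at most $c(i,j)+1+2\log S$, and \eqref{eq:fekete} finishes the proof.
\end{IEEEproof}

\subsection{What clearance allows the transmitter to do}

Put $Z_t=\log(1+X_t)$, and let $\mathcal V_T$ be its total variation on $[0,T]$. For $x_0>0$, give each released molecule the weight $1/(n+x_0)$, where $n$ is the free count just after its release. Simultaneous releases are counted one at a time. Let $G_T$ be the total weight released by time $T$. It measures the cumulative relative increase in concentration caused by the transmitter.

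\begin{lemma}\label{lem:budget}
For every admissible schedule and every $0<x_0\le k_BM/a$,
\begin{align}
\E\int_0^Tk_BB_t\,dt\le\E\int_0^T\Lambda_t\,dt&\le(1+1/M)JT+o_T(T),\label{eq:flux}\\
\E\mathcal V_T&\le2(a+\gamma)T+o_T(T),\label{eq:tv}\\
\E G_T&\le(\gamma+KJ/x_0^2)T+o_T(T).\label{eq:weight}
\end{align}
\end{lemma}

The essential point is that the leading constant in \eqref{eq:weight} is $\gamma$, although binding also removes free molecules.

\begin{IEEEproof}
The first inequality in \eqref{eq:flux} is $\E N_T^-\le\E N_T^+$. Also $\gamma\E\int_0^TX=\E N_T^c\le PT$, which proves \eqref{eq:flux} for $M=\infty$. For finite $M$, the nonnegative process $\sum_{0\le i<B_t}1/r(i)$ starts at zero and has drift
\[
X1_{\{B<M\}}-k_BB/r(B-1).
\]
Let $\bar B=T^{-1}\E\int_0^TB$. Convexity of $b/r(b-1)$ on $[0,M]$ gives $k_B\bar B/r(\bar B-1)\le P/\gamma$. This rearranges to $k_B\bar B\le(1+1/M)J$. Since $N_T^+\le N_T^-+M$, \eqref{eq:flux} follows.

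Downward jumps of $Z$ have size at most $1/X$ and rate at most $(a+\gamma)X$. The upward variation exceeds the downward variation by $Z_T\le\log(1+PT)$. This proves \eqref{eq:tv}.

For \eqref{eq:weight}, set
\[
g(n)=\frac1{n+x_0},\qquad\psi(b)=\frac{r(b)}{k_Bb+x_0r(b)},\qquad
\Phi=\sum_{n=1}^Xg(n)+\sum_{b=1}^B\psi(b).
\]
A release raises $\Phi$ by its weight. Clearance contributes the drift $-\gamma Xg(X)\ge-\gamma$. Binding and unbinding together contribute
\begin{equation}\label{eq:square}
\frac{(\Lambda-k_BB)^2}{(X+x_0)(k_BB+x_0r(B))}
-\Lambda\big[\psi(B)-\psi(B+1)\big]-k_BB\big[g(X)-g(X+1)\big],
\end{equation}
where the middle term is absent if $B=M$. The first term is nonnegative. The assumption on $x_0$ gives $k_Bb+x_0r(b)\ge ax_0$, and so
\[
|\psi'(b)|=\frac{ak_B}{(k_Bb+x_0r(b))^2}\le\frac{k_B}{ax_0^2}.
\]
Thus \eqref{eq:square} is at least $-K(\Lambda+k_BB)/x_0^2$. Finally, $\Phi_0=0$ and $\Phi_T=o_T(T)$, because $X_T+B_T\le PT$, $g(n)\le1/n$ and $\psi(b)\le a/(k_Bb)$. Dynkin's formula and \eqref{eq:flux} give \eqref{eq:weight}.
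\end{IEEEproof}

\subsection{Converse}

Let $J$ be large and put $S=\lceil\log^2m\rceil$. We write $\Ot(\epsilon)$ for a quantity bounded in absolute value by $KS^K\epsilon$. All such bounds are uniform in $P$, $M$, $T$, the schedule and the current state. We reveal extra signals to the receiver, and then compare its enlarged observation with a reference law that does not depend on the message.

\emph{Blocks and estimates.} The first block starts at time zero. Each extra signal starts a new block and carries the current value of $\lfloor mZ\rfloor$. Inside a block, time and the counts $U,N^\pm,N^c$ are measured from its start, and $(x,b)$ denotes its initial state. The receiver knows $b$ and
\[
\hat x=\exp(\lfloor mZ_0\rfloor/m),\qquad 1\le\hat x\le x+1\le e^{1/m}\hat x.
\]
Call the block \emph{sparse} if $\hat x<m^{3/2}/S^3$, and \emph{dense} otherwise.

In a sparse block, the receiver estimates $X_t$ by $\tilde X_t=\hat x$. In a dense block, let $\hat X_t$ be $\hat x(1-\gamma t)-(B_t-b)$, clipped to $[\hat x/2,2\hat x]$. Define a clock $s$, a normalized output $y$ and an estimate $\tilde X$ by
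\begin{equation}\label{eq:clock}
s(t)=\frac1m\int_0^tr(B)\hat X,\qquad
y(s(t))=\frac{N_t^+-ms(t)}{\sqrt m},\qquad
\tilde X_t=\hat X_t\Big(1+\frac{\Pi_{s(t)}(y)}{\sqrt m}\Big).
\end{equation}
The clock stops only while $B=M$, and then $N^+$ is constant, so $y$ is well defined. In both kinds of block, $\tilde X$ is a causal function of the enlarged observation and $\hat x/2\le\tilde X\le3\hat x$. Put $\tilde\Lambda=r(B)\tilde X$.

\emph{When signals are sent.} Each block has an alarm time $\theta$, which is hidden from the receiver. In a sparse block, $\theta$ is the first time that $|Z_t-Z_0|>S/\sqrt m$. In a dense block, put
\[
u(t)=\sqrt m\,U(t)/\hat x,\qquad\tau=Sm/(J+k_Bb),
\]
and let $\theta$ be the first time that one of the following holds:
\begin{gather*}
\text{(i) }s(t)\ge S,\qquad\text{(ii) }t\ge\tau,\qquad\text{(iii) }u(t)>S,\\
\text{(iv) }N_t^++N_t^->4Sm,\qquad\text{(v) }|Z_t-Z_0|>S^5/\sqrt m.
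\end{gather*}
The next signal is generated with intensity $H_t$, where $H=0$ before the alarm and $H=\Lambda+\tilde\Lambda$ after it. The signals do not affect the cleft. Their random delay limits the information carried by their timing.

Let $n_T$ be the number of signals in $[0,T]$. We claim that between the start of a block and its alarm, the increasing process
\[
\frac1m\Big[\int_0^t(\Lambda+k_BB+J)+N_t^++N_t^-\Big]+\sqrt m\,\mathcal V_t
\]
grows by at least $S/4$. This is immediate for sparse blocks and for (iv) and (v). For (i), use $X\ge\hat X/4$ before the alarm. For (ii), use $B\ge b-4Sm$ and $4k_BSm\le J/2$, which give $J+k_BB\ge(J+k_Bb)/2$. For (iii), each of the first $\lceil S\hat x/\sqrt m\rceil$ released molecules raises $Z$ by at least $1/(3\hat x)$. Every signal follows an alarm, so Lemma~\ref{lem:budget} yields
\begin{equation}\label{eq:count}
\E n_T\le K\sqrt m\,T/S+o_T(T).
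\end{equation}

\emph{The reference law.} Under the reference law, bindings have intensity $\tilde\Lambda$, unbindings have intensity $k_BB$, and signals have intensity $\tilde H=\tilde\Lambda/(Sm)$. At a signal, the announced integer changes by $k\in\mathbb Z$ with probability
\[
w(k)=\tanh\big(\tfrac1{2m}\big)e^{-|k|/m}\ge e^{-|k|/m}/(3m).
\]
Let $\ell(p,q)=p\log(p/q)-p+q$. By the likelihood formula for marked point processes \cite{bremaud}, the relative entropy between two such processes is the expected integral of $\ell$ applied to their intensities, summed over marks. The true intensities given the observed past are conditional expectations of those given the full past. Since $\ell$ is convex in $p$, using the latter gives an upper bound. For any code, therefore,
\begin{equation}\label{eq:dual}
I(\text{message};B_{[0,T]})\le\max_U\ \E\int_0^T\Big[\ell(\Lambda,\tilde\Lambda)+H\log\frac{H}{\tilde Hw(k_t)}+\tilde H\Big]dt.
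\end{equation}
Here $k_t=\lfloor mZ_t\rfloor-\lfloor mZ_0\rfloor$ within the current block, and the middle term is zero when $H=0$.

\emph{Negligible terms.} Put $d_t=|Z_t-Z_0|$. Then $X/\tilde X\le3e^{d_t}$ and $|k_t|\le md_t+1$. After an alarm we have $H/\tilde H=Sm(1+X/\tilde X)$ and $\ell(\Lambda,\tilde\Lambda)\le H[1+\log^+(X/\tilde X)]$. The integrand in \eqref{eq:dual} is then at most $H(K\log m+3d_t)$. Since $H$ is the intensity of the signals, these periods contribute at most
\[
K\log m\;\E n_T+3\E\mathcal V_T.
\]
Before an alarm, $H=0$ and $\tilde X\le4(X+1)$, so $\tilde H\le4(\Lambda+a)/(Sm)$. Before an alarm in a sparse block, $|X+1-\hat x|\le2S\hat x/\sqrt m$. The inequality $\ell(p,q)\le(p-q)^2/q$ then gives
\[
\ell(\Lambda,\tilde\Lambda)\le a(8S^2\hat x/m+2)\le K\sqrt m/S.
\]
By Lemma~\ref{lem:budget} and \eqref{eq:count}, all these contributions sum to $o(1)\sqrt m\,T+o_T(T)$. It remains to treat $\ell(\Lambda,\tilde\Lambda)$ in dense blocks before their alarms.

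\begin{lemma}\label{lem:dense}
Condition on the schedule and on the full history at the start of a dense block. Let $T'$ be the time remaining until $T$, and let $\theta'=\min(\theta,T')$. For large $J$,
\begin{equation}\label{eq:dense}
\E\int_0^{\theta'}\ell(\Lambda,\tilde\Lambda)\,dt\le\frac\kappa3\E\big[s(\theta')+2u(\theta'-)\big]+K\log S.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Bounds on every path.} For $t<\theta'$ we have $\gamma t\le S/\sqrt m$ and $|B_t-b|/\hat x\le4S^4/\sqrt m$. Hence the clipping is inactive. Using also (v),
\begin{equation}\label{eq:near}
X_t/\hat x=1+\Ot(m^{-1/2}),\qquad\hat X_t/\hat x=1+\Ot(m^{-1/2}).
\end{equation}
Thus $F_t=\sqrt m\,(X_t/\hat X_t-1)$ is $\Ot(1)$. A Taylor expansion gives
\begin{equation}\label{eq:taylor}
\ell(\Lambda,\tilde\Lambda)\,dt=\big[\tfrac12(F-\Pi_s(y))^2+\Ot(m^{-1/2})\big]ds.
\end{equation}
Since $s(\theta')\le S$, the integral in \eqref{eq:dense} is $\Ot(1)$ on every path. An event of probability $\Ot(m^{-1/2})$ therefore contributes only $o(1)$.

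\emph{Step 2: Reaction noise.} At time $\theta'$, the compensators of $N^+$, $N^-$ and $N^c$ are at most $2Sm$, $Sm$ and $2S\hat x/\sqrt m$, respectively. By Doob's inequality, there is an event $\mathcal E$ of probability $1-\Ot(m^{-1/2})$ on which the following holds throughout $[0,\theta']$. The counts $N^\pm$ stay within $m^{3/4}$ of their compensators, and $N^c$ stays within $\hat xm^{-3/4}$ of its compensator. We work on $\mathcal E$.

The identity $X_t-\hat X_t=(x-\hat x)+U(t)-(N_t^c-\gamma\hat xt)$ and \eqref{eq:near} give
\begin{equation}\label{eq:Fu}
F_t=u(t)+\Ot(m^{-1/4}),\qquad t<\theta'.
\end{equation}
Condition (iv) does not hold at $\theta'$, since $3Sm+2m^{3/4}<4Sm$. If $u(\theta')\le S$, then $|X_{\theta'}-x|/\hat x\le KS^4/\sqrt m$, so (v) does not hold either. Consequently $\theta'$ is the smaller of the time at which $s$ reaches $S$ and the \emph{deterministic} time
\[
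t^*=\min\big(\tau,\ T',\ \inf\{t:u(t)>S\}\big).
\]

\emph{Step 3: The clock is nearly deterministic.} Put $A(t)=(\hat x/m)\int_0^tr(B)$. By \eqref{eq:near} and Step 2, on $[0,\theta']$,
\[
A=s+\Ot(m^{-1/2}),\qquad N^+/m=A+\Ot(m^{-1/4}),\qquad N^-/m=k_Bbt/m+\Ot(m^{-1/4}).
\]
Let $\alpha=a\hat x/M$, which is zero for $M=\infty$. Since $B-b=N^+-N^-$,
\[
A'(t)=\frac{\hat xr(b)}m-\alpha\Big(A(t)-\frac{k_Bbt}m+e(t)\Big),\qquad e(t)=\Ot(m^{-1/4}).
\]
Let $\bar s$ solve this equation with $e=0$ and $\bar s(0)=0$. It is deterministic, and it is strictly increasing because
\[
m\bar s'(t)=e^{-\alpha t}\hat xr(b)+(1-e^{-\alpha t})k_Bb.
\]
Variation of constants gives $|A-\bar s|\le\sup|e|$, however large $\alpha$ is. This is what makes the estimate uniform in deep saturation. Hence $|s-\bar s|\le\delta$ on $[0,\theta']$, for a deterministic $\delta=\Ot(m^{-1/4})$.

Put $\sigma=\min(S,\bar s(t^*))$ and $f=u\circ\bar s^{-1}$ on $[0,\sigma)$. The function $f$ is deterministic and nondecreasing, with values in $[0,S]$. By Step 2, $|s(\theta')-\sigma|\le\delta$. Let $\sigma_1=(\sigma-2\delta)_+$ and $v=\sup_{[0,\sigma_1)}f$, with $v=0$ if $\sigma_1=0$. Since $\bar s(\theta')\ge\sigma_1$,
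\begin{equation}\label{eq:used}
\sigma_1\le s(\theta'),\qquad v\le u(\theta'-)\qquad\text{on }\mathcal E.
\end{equation}
If $s(t)=s<\sigma_1$, monotonicity gives $|u(t)-f(s)|\le f(s+\delta)-f((s-\delta)_+)$. The right side has integral at most $2\delta S$ over $[0,\sigma_1)$. Regarding $F$ as a function of the clock and using \eqref{eq:Fu}, we obtain
\begin{equation}\label{eq:Ff}
\int_0^{\sigma_1}|F-f|\,ds=\Ot(m^{-1/4}).
\end{equation}

\emph{Step 4: Gaussian approximation.} Represent $N_t^+=\mathcal N(\int_0^t\Lambda)$ with a unit Poisson process $\mathcal N$ \cite[Ch.~6]{ek}. The Koml\'os--Major--Tusn\'ady theorem \cite[Sec.~7.5]{ek} supplies, on an extended probability space, a Brownian motion $\mathcal B$ with
\[
\Pr\Big(\sup_{z\le n}|\mathcal N(z)-z-\mathcal B(z)|>K\log n+h\Big)\le Ke^{-h/K},\qquad n\ge2,\ h>0.
\]
Take $n=2Sm$ and $h=m^{1/4}$, and put $W(s)=\mathcal B(ms)/\sqrt m$. Except with probability $O(1/m)$, the increments of $W$ in $[0,2S]$ over intervals of length $\Ot(m^{-1/2})$ are at most $m^{-1/5}$. Remove these two exceptional events from $\mathcal E$. Since
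\[
\int_0^t\Lambda=ms(t)+\sqrt m\int_0^{s(t)}F\,ds,
\]
equations \eqref{eq:clock} and \eqref{eq:Ff} give $\sup_{[0,\sigma_1)}|y-Y|=\Ot(m^{-1/5})$, where $Y(s)=\int_0^sf+W(s)$.

Combine this with \eqref{eq:lip}, \eqref{eq:taylor}, \eqref{eq:Ff} and $s(\theta')-\sigma_1\le3\delta$. On $\mathcal E$ we get
\[
\int_0^{\theta'}\ell(\Lambda,\tilde\Lambda)\,dt=\frac12\int_0^{\sigma_1}\big(f-\Pi_s(Y)\big)^2ds+\Ot(m^{-1/5}).
\]
As $f$, $\sigma_1$ and $v$ are deterministic, Lemma~\ref{lem:pred} bounds the expectation by $\frac\kappa3(\sigma_1+2v)+K\log S$. Now \eqref{eq:used} and $S\Pr(\mathcal E^c)=o(1)$ prove \eqref{eq:dense}.
\end{IEEEproof}

\emph{Summing over blocks.} Take $x_0=m^{3/2}/S^4$. Since $J\le k_BM$, this satisfies the hypothesis of Lemma~\ref{lem:budget} for large $J$, and $J/x_0^2=o(1)$. In a dense block $x_0\le\hat x/S$. By \eqref{eq:near}, each molecule released before $\theta'$ therefore has weight at least $(1-o(1))/\hat x$. Also by \eqref{eq:near}, $ms(\theta')\le(1+o(1))\int_0^{\theta'}\Lambda$. Summing over dense blocks,
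\[
\sum s(\theta')\le\frac{1+o(1)}m\int_0^T\Lambda,\qquad
\sum u(\theta'-)\le(1+o(1))\sqrt m\,G_T.
\]
There are at most $n_T+1$ blocks, so by \eqref{eq:count} the terms $K\log S$ are negligible. Lemmas~\ref{lem:budget} and \ref{lem:dense} now bound the right side of \eqref{eq:dual} by
\[
(1+o(1))\frac\kappa3\Big(\frac Jm+2\gamma\sqrt m\Big)T+o_T(T).
\]
Fano's inequality and \eqref{eq:m} give $C(P,M)\le(\kappa+o(1))(\gamma^2J)^{1/3}$.

\subsection{Achievability}

Assume first that $P\le K_0M$ for a fixed $K_0$, on which constants may now depend. Then $J$ and $P$ are of the same order. The steady state is
\[
X^*=P/\gamma,\qquad B^*=J/k_B,\qquad r^*=r(B^*)=J/X^*,
\]
and $r^*$ is bounded away from zero. In this subsection $S$ is a large \emph{fixed} number.

\emph{Symbols and scores.} Take a prior $q$ from Lemma~\ref{lem:net} on those continuous members of $\mathcal F(S,S)$ that vanish near $0$ and equal $S$ near $S$. For a path $y$, write $y^\circ(s)=y(s)-sy(S)/S$. In \eqref{eq:gauss}, $W(S)$ is independent of $(f,Y^\circ)$, and $0\le\int_0^Sf\le S^2$. Hence
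\[
I(f;Y^\circ)\ge I_q-\tfrac12\log(1+S^3).
\]
Let $\rho_f(y^\circ)$ be the posterior probability of $f$ given $Y^\circ=y^\circ$, divided by $q(f)$. Integration by parts, as in Lemma~\ref{lem:pred}, makes it a continuous function of the path in the supremum norm. Define the score $\varphi_f=\log((1+\rho_f)/2)$. It is bounded and continuous, and
\begin{equation}\label{eq:score}
\sum_fq(f)e^{\varphi_f}=1,\qquad
\E\varphi_f(Y^\circ)\ge c(S,S)-1-\tfrac12\log(1+S^3)-\log2.
\end{equation}

Let $n_0=\lfloor SX^*/\sqrt m\rfloor$, and use blocks of duration $\tau=n_0/P\sim Sm/J$. To send the symbol $f$, release $\lfloor n_0f(St/\tau)/S\rfloor$ molecules by time $t$ of the block. Every block uses exactly $P\tau$ molecules, so every codeword is admissible. In each block the receiver computes $y^\circ$ from
\[
y(s)=N^+_{\tau s/S}/\sqrt m+s^2/2,\qquad0\le s\le S,
\]
where bindings are counted from the start of the block.

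\emph{The state stays near equilibrium.} Put $\xi=X-X^*$, $\eta=B-B^*$ and $e(t)=U(t)-Pt$, so that $|e|\le n_0$. Consider
\[
\Upsilon=(\xi+\eta-e)^2+(\gamma/r^*)\eta^2.
\]
Releases do not change $\Upsilon$. Since $\Lambda-k_BB=r^*\xi-(k_B+aX/M)\eta$, the terms in $\xi\eta$ cancel in its drift, which is at most
\[
-2\gamma\xi^2+2\gamma\xi e-2(\gamma k_B/r^*)\eta^2+K(X+B)\le-\Upsilon/K+K(n_0^2+P).
\]
By Gronwall's inequality, uniformly over symbol sequences,
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\E(\xi_t^2+\eta_t^2)\le K(n_0^2+P)=o(P^2).
\end{equation}

\emph{One block is asymptotically Gaussian.} Suppose a block starts at $(x,b)=(X^*,B^*)+o(P)$ and carries the symbol $f$. The following estimates hold in probability, uniformly over the block. All reaction rates are $O(P)$, so the state changes by $O(P\tau)=o(P)$. Consequently $\Lambda$ and $k_BB$ equal $J+o(P)$, and $\gamma X=P+o(P)$. The compensated counts are $O(\sqrt{P\tau})=o(P\tau)$. It follows that
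\[
B_t-b=o(P\tau),\qquad X_t-x=U(t)-Pt+o(P\tau).
\]
Using $P\le K_0M$, at time $t=\tau s/S$ we obtain
\[
\Lambda_t=r(b)x+\frac J{\sqrt m}\big(f(s)-s+o(1)\big).
\]
The martingale $(N^+-\int\Lambda)/\sqrt m$ has jumps $m^{-1/2}$ and predictable quadratic variation tending to $s$. It therefore converges to Brownian motion \cite[Sec.~7.1]{ek}. The unknown constant $r(b)x$ adds a linear function to $y$, which disappears from $y^\circ$. Thus $y^\circ$ converges in law to $Y^\circ$ with input $f$. This holds along every such sequence of starting states.

\emph{Coding.} Draw all symbols of all codewords independently from $q$. For fixed $P$ and $M$, the states at block boundaries then form a Markov chain started at $(0,0)$. Its laws are tight by \eqref{eq:stable}. From every state it reaches $(0,0)$ in one step with positive probability, because nothing is released near the end of a block. Hence the probability of being at $(0,0)$ stays bounded below, and this state is positive recurrent.

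By regeneration, the average score of the transmitted codeword converges almost surely to a constant $\bar\varphi$. Since scores are bounded, $\bar\varphi$ is also the Ces\`aro limit of the expected scores. Equation \eqref{eq:stable} and the one-block limit give
\[
\bar\varphi=\E\varphi_f(Y^\circ)+o(1).
\]
After $n$ blocks, decode to the unique codeword whose total score is at least $n(\bar\varphi-1)$. The transmitted codeword passes with probability tending to one. Any other codeword is independent of the output. By \eqref{eq:score} and Markov's inequality, it passes with probability at most $e^{-n(\bar\varphi-1)}$. Thus every rate below $(\bar\varphi-1)/\tau$ is achievable, and
\[
\liminf_{J\to\infty}\frac{C(P,M)}{(\gamma^2J)^{1/3}}\ge\frac{c(S,S)-\frac12\log(1+S^3)-3}S.
\]
By \eqref{eq:fekete}, the right side tends to $\kappa$ as $S\to\infty$.

Finally, if $P>K_0M$, use only the budget $K_0M$. By \eqref{eq:J}, the resulting flux is at least $J/(1+k_B\gamma/(aK_0))$. Letting $K_0\to\infty$ completes the proof of \eqref{eq:main}.

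\section{Bounding the Universal Constant}\label{sec:kappa}

\emph{Upper bound.} We use the intrinsic volumes $V_k$, whose connection with Gaussian capacity and universal coding is developed in \cite{jog,mourtada}. The output law below is a multidimensional analogue of the one used by McKellips \cite{mckellips}. Gao and Vitale \cite{gao} proved that the closed convex hull of $\{1_{[0,t]}:0\le t\le1\}$ in $L^2[0,1]$ has
\begin{equation}\label{eq:gv}
V_k=\frac{\pi^{k/2}}{\Gamma(1+k/2)\,k!}.
\end{equation}
The set $\mathcal F(1,v)$ is congruent to this body dilated by $v$.

Divide $[0,1]$ into $n$ equal cells. The normalized increments of $Y$ form a vector $\mathbf y=\mathbf f+\mathbf z$. Here $\mathbf z$ is standard Gaussian, and $\mathbf f$ lies in the simplex $\Delta_n\subset\mathcal F(1,v)$ of functions that are constant on cells. Let $\mathbf p$ be the nearest point of $\Delta_n$ to $\mathbf y$, and let $k(\mathbf y)$ be the dimension of the face that contains $\mathbf p$ in its relative interior. Define a density
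\[
Q(\mathbf y)=\Xi^{-1}(2\pi)^{-n/2}\exp\big(-\tfrac12|\mathbf y-\mathbf p|^2-\tfrac12k(\mathbf y)\big).
\]
Integrating over each face times its normal cone gives $\Xi=\sum_kV_k(\Delta_n)(2\pi e)^{-k/2}$.

The projection inequality $\langle\mathbf y-\mathbf p,\mathbf f-\mathbf p\rangle\le0$ implies
\[
|\mathbf y-\mathbf p|^2-|\mathbf z|^2\le-\langle\mathbf z,\mathbf p-\mathbf f\rangle.
\]
The projection is Lipschitz, with divergence $k(\mathbf y)$ almost everywhere. Gaussian integration by parts therefore gives $\E\langle\mathbf z,\mathbf p-\mathbf f\rangle=\E k(\mathbf y)$, as in \cite{meyer}. For every $\mathbf f$, the relative entropy of the law of $\mathbf y$ with respect to $Q$ is thus
\[
\log\Xi+\tfrac12\E\big[|\mathbf y-\mathbf p|^2-|\mathbf z|^2+k(\mathbf y)\big]\le\log\Xi.
\]
Now use monotonicity of intrinsic volumes, \eqref{eq:gv}, and $x^{k/2}\le e^x\Gamma(1+k/2)$ for $x>0$:
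\[
\Xi\le\sum_k\frac{(v^2/(2e))^{k/2}}{\Gamma(1+k/2)\,k!}\le\exp\Big(x+\frac v{\sqrt{2ex}}\Big).
\]
The choice $x=(v^2/(8e))^{1/3}$ gives $\log\Xi\le\frac32(v^2/e)^{1/3}$. Along dyadic $n$, the information in the increments increases to $I(f;Y)$. Since $c(S,S)=c(1,S^{3/2})$, we conclude that $\kappa\le\frac32e^{-1/3}$.

\emph{Lower bound.} Mutual information is at least the cutoff rate of the same prior \cite[Sec.~5.6]{gallager}. For \eqref{eq:gauss}, this says
\[
I(f;Y)\ge-\log\E\exp(-\|f-f'\|_2^2/8),
\]
where $f'$ is an independent copy of $f$. Take $S=4k$, and let $f$ be four times the counting function of $k$ independent uniform points in $[0,S]$. Then $f\in\mathcal F(S,S)$.

Let $\nu$ be the difference of two independent Poisson processes of rate $1/2$. Conditioned on each having $k$ points in $[0,S]$, it has the law of $(f-f')/4$. The conditioning event has probability $e^{-S}((S/2)^k/k!)^2$, so
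\begin{equation}\label{eq:cutoff}
\E e^{-\|f-f'\|_2^2/8}\le\Big(\frac{k!}{(2k)^k}\Big)^2e^S\,\E\exp\Big(-2\int_0^S\nu^2\Big).
\end{equation}
Put $\phi(0)=1$, $\phi(\pm1)=0.23$ and $\phi(j)=0.02$ for $|j|\ge2$. Direct substitution shows that
\[
\tfrac12\big(\phi(j+1)+\phi(j-1)\big)-2j^2\phi(j)\le0.23\,\phi(j),\qquad j\in\mathbb Z.
\]
Hence $\phi(\nu_s)\exp(0.77s-2\int_0^s\nu^2)$ is a supermartingale, and the last two factors in \eqref{eq:cutoff} have product at most $50e^{0.23S}$. Stirling's formula gives
\[
\kappa\ge\tfrac12(1+\log2)-0.23>0.61.
\]
This completes the proof of Theorem~\ref{thm}.

\section{Results}

We now collect the consequences of Theorem~\ref{thm} for the well-mixed model. Rate constants are fixed in every limit. In particular, $M$ grows at fixed $a$, which corresponds to a fixed receptor density.

\emph{Receptor limit.} Since \eqref{eq:main} is uniform in $P$, and $C$ is nondecreasing in $P$,
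\[
\sup_{P<\infty}C(P,M)\sim\kappa(\gamma^2k_BM)^{1/3},\qquad M\to\infty.
\]
The linear growth found in \cite{thomas} therefore does not survive a finite clearance rate, whatever the molecule budget. On the other hand, a receiver that reads $B_t$ only once per $\lambda_{\rm decay}^{-1}$ obtains at most $\lambda_{\rm decay}\log(M+1)$ nats per unit time, which is a vanishing fraction of this capacity. The codes constructed above do not wait for the cleft to empty. They add many small increments to a maintained background.

\emph{The CIR does not determine the capacity.} For non-saturating receptors, as in \cite{oncu},
\[
C(P,\infty)\sim\kappa(a\gamma P)^{1/3},\qquad P\to\infty.
\]
The leading term is independent of $k_B$, whereas $\lambda_{\rm decay}<k_B$ can be made arbitrarily small. Moreover, exchanging $\gamma$ and $k_B$ leaves \eqref{eq:cir} unchanged. The two resulting channels have identical CIRs at all times, but the ratio of their capacities tends to $(\gamma/k_B)^{1/3}$, which can be any positive number.

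\emph{Contribution of each process.} Let $\omega=J/(k_BM)$ be the steady receptor occupancy. The logarithmic sensitivities of $(\gamma^2J)^{1/3}$ are
\[
\frac{1+\omega}3\ \text{ for }\gamma,\qquad
\frac{1-\omega}3\ \text{ for }a\text{ and }P,\qquad
\frac\omega3\ \text{ for }k_B\text{ and }M.
\]
Faster clearance always raises the leading term, even though it weakens the signal. By \eqref{eq:lump}, the three clearance pathways act only through their sum. Table~\ref{tab} shows the effect of blocking each of them for the default parameters of \cite{oncu}.

\begin{table}[h]
\caption{Reduction of the leading term when one pathway is blocked.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Pathway & Contribution to $\gamma$ & $\omega\to0$ & $\omega\to1$\\
\hline
Enzymatic degradation & $500\ \mathrm{s}^{-1}$ & $23\%$ & $41\%$\\
\hline
Glial uptake & $347\ \mathrm{s}^{-1}$ & $15\%$ & $27\%$\\
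\hline
Pre-synaptic re-uptake & $65\ \mathrm{s}^{-1}$ & $2\%$ & $5\%$\\
\hline
\end{tabular}
\end{table}

\emph{Range of the model.} A well-mixed description is reasonable only while diffusion is fast compared with the signaling time $(\gamma^2J)^{-1/3}$. For the parameters of \cite{oncu} and $M=200$, this time is at least about $90\ \mu$s. The axial diffusion time $L^2/D$, with $D$ the diffusion coefficient, is about $1\ \mu$s, and the slowest radially symmetric mixing mode relaxes in about $5\ \mu$s. These figures only motivate the model. Theorem~\ref{thm} does not bound the error at a given finite size, and it does not cover a spatial cleft with fixed $D$ as $J\to\infty$.

\section{Conclusion and Outlook}

For a well-mixed synapse with two-state receptors, fixed rate constants, continuous observation and no feedback, the capacity is asymptotic to $\kappa(\gamma^2J)^{1/3}$ as the binding flux grows. The two factors are two separate budgets. The receiver obtains $J$ concentration measurements per unit time. The transmitter can raise the logarithm of the concentration by $\gamma$ per unit time, and \eqref{eq:square} shows that loading and unloading the receptors cannot enlarge this budget to leading order.

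The exact value of $\kappa$ remains open, as do the corresponding limits with feedback, with hidden receptor states, and with diffusion on the signaling time scale.

\end{document}
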